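# Separating populations with wide data: The cost of rare alleles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many binary features are needed to partition $n$ individuals drawn from two product distributions when each feature is judged against its own variance. The average quality $F$ is then the mean fixation index of the markers. For $n\ge 1/F$ the answer is $K=\Theta(\ln n/F)$. For $n<1/F$ it is $K=\Theta(\ln n/(n^3F^4))$, rather than the $\ln n/(nF^2)$ suggested by the usual tradeoff between individuals and features. When $nF\to0$ we find the sharp threshold for balanced samples, $K\sim 32\ln n/(27e^2n^3F^4)$. The lower bounds hold for all algorithms, and a polynomial time algorithm attains them. In the extremal example a third of the features carry no information, and hide the rest.

## 1. Introduction

Suppose that $n$ individuals from two closely related populations have been typed at $K$ genetic markers, and that we must sort them by population without labeled examples. Blum, Coja-Oghlan, Frieze and Zhou (2009) asked how small the total data size $D=nK$ can be. Their analysis requires a minimum number of individuals. Their simulations suggested that a shortage of individuals can be made up by a proportional increase in the number of markers. We extend their guarantee to a finer measure of marker quality, and show that for this measure the minimum number of individuals cannot be lowered without increasing $D$.

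**Statistical Model:** The set $V=\{1,\dots,n\}$ is divided into unknown populations $V_1,V_2$, encoded by $z_u=1$ on $V_1$ and $z_u=-1$ on $V_2$. Each has at least $\omega n$ members, where $\omega>0$ is fixed. An instance is *balanced* if both have $N=n/2$ members. We observe an $n\times K$ matrix of independent bits, whose entry $(u,j)$ has unknown mean $p_t^j$ for $u\in V_t$. An algorithm *succeeds* if its output $\hat z$ is $\pm z$. Its *success rate* is $\frac12+|\langle\hat z,z\rangle|/2n$. Limits are taken as $n\to\infty$, and w.h.p. means with probability $1-o(1)$.

Write $\Delta_j=p_1^j-p_2^j$, $\gamma=K^{-1}\sum_j\Delta_j^2$ and $\sigma^2=\max_{j,t}p_t^j(1-p_t^j)$.

**Theorem 1.1** (Blum et al. (2009)). *If $K>2n\ln n$ and $n\ge C\sigma^2/\gamma$, then a spectral algorithm that is given $\gamma$ succeeds w.h.p.*

The ratio $\gamma/\sigma^2$ charges every feature the variance of the noisiest one. To charge each feature its own, let $\bar p_j=(p_1^j+p_2^j)/2$ be its pooled frequency and $m_j=\min(\bar p_j,1-\bar p_j)$ its minor allele frequency, and put

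$$F_j=\frac{\Delta_j^2}{4\bar p_j(1-\bar p_j)},\tag{1.1}$$

with $F_j=0$ if $m_j=0$. This is Wright's fixation index of marker $j$. It is within a factor of two of the squared Hellinger distance between the two laws of the marker. Hence $\sum_jF_j$ is what matters to an oracle that knows all the frequencies. The mean of the $F_j$ is at least $\gamma$, and at least $\gamma/8\sigma^2$ if no $F_j$ exceeds $1/2$. It can be far larger. Using $|\Delta_j|\le2m_j$, we have

$$2m_jF_j\le\Delta_j^2\le4m_jF_j,\qquad F_j\le\frac{m_j}{1-m_j}\le2m_j.\tag{1.2}$$

For $0<F\le1/4$ and $0\le\pi\le1/2$, let $\mathcal P(F,\pi)$ be the class of instances with

$$\frac1K\sum_jF_j\ge F\qquad\text{and}\qquad m_j\ge\pi\ \text{ for all } j.$$

Both parameters may depend on $n$. When $\pi=0$, nothing is assumed except average quality.

**Matching Bounds:** Define

$$\rho=\min\{1,\ n\max(F,\pi)\},\qquad\Psi=\frac1F+\frac1{nF^2\rho^2}.$$

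**Theorem 1.2.** *There is a constant $C=C(\omega)$ such that the following hold.*

(a) *The polynomial time algorithm* REWEIGHT, *which is given neither $F$ nor $\pi$, succeeds w.h.p. on every instance in $\mathcal P(F,\pi)$ with $K\ge C\Psi\ln n$. Its first stage has success rate $1-o(1)$ w.h.p. whenever $K/\Psi\to\infty$.*

(b) *For even $n\ge6$, every $K$ and every algorithm, some balanced instance in $\mathcal P(F,\pi)$ has success probability at most $C(1+K/\Psi)/\ln n$. If $K=o(\Psi)$, some balanced instance has expected success rate $\frac12+o(1)$.*

For $\pi=0$, the data size needed is therefore

$$D=\Theta\left(\frac{\ln n}{F^2}\Big(nF+\frac1{(nF)^2}\Big)\right).\tag{1.3}$$

So $\gamma/\sigma^2$ in Theorem 1.1 can be replaced by $F$, if we change the algorithm. But $D=O(F^{-2}\ln n)$ is attainable only for $n=\Theta(1/F)$. Below that point, halving the sample costs about eight times as many markers. In this range we can find the constant.

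**Theorem 1.3.** *Let $m_*=\max(\pi,3F/2)$, suppose that $nm_*\to0$, and put*

$$K^*=\frac{8(m_*-F)}{e^2m_*^3}\cdot\frac{\ln n}{n^3F^2}.$$

*Fix $\varepsilon\in(0,1)$ and consider balanced instances in $\mathcal P(F,\pi)$.*

(a) *If $K\ge(1+\varepsilon)K^*$, then* REWEIGHT, *with its parameter chosen from $\varepsilon$ alone, succeeds w.h.p. on all of them.*

(b) *If $K\le(1-\varepsilon)K^*$, then every algorithm has success probability $o(1)$ on one of them.*

*In particular, for $\pi=0$ the threshold is*

$$K^*=\frac{32}{27e^2}\cdot\frac{\ln n}{n^3F^4}.$$

The extremal example for $\pi=0$ has three equally likely kinds of feature:

$$(p_1^j,p_2^j)=(3F,\,0),\qquad(0,\,3F),\qquad(2/n,\,2/n).\tag{1.4}$$

Almost all of its information lies in *doubletons*, the features whose minor allele occurs exactly twice. A doubleton of the first two kinds links two members of one population. A doubleton of the third kind links a random pair, and looks the same. The next theorem shows that this confusion accounts for the whole loss.

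**Theorem 1.4.** *If $F$ and the pooled frequencies $\bar p_j$ are given, then $K=\Theta\big((\frac1F+\frac1{nF^2})\ln n\big)$ features are necessary and sufficient on $\mathcal P(F,0)$.*

The pooled frequencies alone say nothing about the partition. Yet for $n<1/F$, not knowing them costs a factor of order $(nF)^{-2}$.

**Summary and Future Direction:** In the worst case, markers can replace individuals at a fixed data size only while $n\max(F,\pi)=\Omega(1)$. We do not determine the sharp constant when $nm_*$ stays away from zero, or for unbalanced samples. The case of more than two populations is also left open.

**Outline of the paper:** Section 1.1 reviews earlier work. Section 2 presents REWEIGHT and proves the upper bounds, with two moment estimates postponed to the appendix. Section 3 constructs the hard instances and proves the lower bounds.

### *1.1. Related work*

For Euclidean separation the tradeoff between $n$ and $K$ is now understood. With $\sigma^2$ a sub-Gaussian variance proxy, the condition $\min(K\gamma/\sigma^2,\ nK\gamma^2/\sigma^4)\ge C\ln n$ suffices; see Giraud and Verzelen (2019) and Zhou (2024). Ndaoud (2022) and Chen and Yang (2021) found sharp thresholds for spherical Gaussians. Our lower bound is consistent with these results, since (1.4) has $\gamma\approx6F^2$ and $\sigma^2\approx2/n$. It shows that the maximum in the definition of $\sigma^2$ can govern the problem even when only useless features attain it.

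Sparse binary data have been studied through the bipartite block model, by Florescu and Perkins (2016), Ndaoud et al. (2022) and Braun and Tyagi (2023). Their conditions use one density parameter for all columns. Qing (2026) gives sufficient conditions for a spectral method that allow unequal degrees. Lyu and Gu (2025) attain the oracle error exponent in Bernoulli mixtures, for frequencies bounded away from $0$ and $1$ and a sufficiently strong signal.

In genetics, Patterson et al. (2006) normalize each marker by its sample variance. They conjecture that structure becomes visible at a fixation index of order $1/\sqrt{nK}$. Theorem 1.2 identifies when such a rule can hold for classification uniformly over the frequencies.

The closest ideas come from testing whether two labeled samples have the same discrete distribution. Hiding light informative symbols among heavier useless ones goes back to Batu et al. (2013) and Valiant (2011). Chan et al. (2014) obtain an optimal test by dividing by observed counts. For Hellinger distance, Diakonikolas and Kane (2016) obtain a sample complexity involving the power $3/4$ of the alphabet size. Our threshold can be written $KF\asymp(K/n)^{3/4}(\ln n)^{1/4}$, and is the clustering counterpart of that bound. Gerber and Polyanskiy (2024) find a related extra phase in classification from labeled samples. We borrow both the masking and the weighting from this literature. What we add is the threshold for classifying every individual without labels, and the exact solution of the extremal problem over frequencies.

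We also use the cut norm method of Guédon and Vershynin (2016). The refinement of a rough partition, and the exchange argument in Section 3.3, follow a standard pattern for block models; see Abbe et al. (2016).

## 2. An algorithm using allele counts

The constants $c,C>0$ depend only on $\omega$ and may change from line to line. The algorithm has a fixed parameter $0<\tau\le\omega/10$, and we take $n$ large in terms of $\tau$.

For a column $x\in\{0,1\}^n$ with $|x|$ ones, let $d(x)=\min(|x|,n-|x|)$. Define the weights

$$w(0)=w(1)=0,\qquad w(2)=\tfrac12,\qquad w(d)=\tau/d\quad(d\ge3).$$

We also allow multipliers $\kappa_j\in[0,1]$. They all equal $1$ except in the proof of Theorem 1.4. For $A\subseteq V$, write $\bar1_A=1_A/|A|$.

Let $\|H\|_{\infty\to1}$ be the maximum of $\xi^TH\xi'$ over sign vectors $\xi,\xi'$. Alon and Naor (2006) give a deterministic polynomial time algorithm that finds sign vectors with $\xi^TH\xi'\ge c_0\|H\|_{\infty\to1}$, for an absolute constant $c_0>0$.

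**Procedure Reweight:** The input consists of the columns $x^1,\dots,x^K$.

1. Independently, put each feature in $J_1$ with probability $\tau$ and otherwise in $J_2$. Split the individuals into $V',V''$ by fair coins. Form
$$G_i=\sum_{j\in J_i}\kappa_j\,w(d(x^j))\,x^j(x^j)^T,\qquad i=1,2.$$
2. Let $\Pi',\Pi''$ be the orthogonal projections onto the zero-sum vectors supported on $V',V''$. Apply the Alon–Naor algorithm to $H=\Pi'G_1\Pi''$. The signs of $H\xi'+H^T\xi$ define the *rough partition* $\hat V_1,\hat V_2$. This ends the first stage.
3. For each $u\in V$ and $t=1,2$, split $\hat V_t\setminus\{u\}$ into its first $\lceil\tau n\rceil$ members $A_t$ and the rest $B_t$. Set
$$\alpha=e_u-\tfrac12\bar1_{A_1}-\tfrac12\bar1_{A_2},\qquad\beta=n(\bar1_{B_1}-\bar1_{B_2}),\tag{2.1}$$
and output $\hat z_u=\operatorname{sign}(\alpha^TG_2\beta)$. If a set is too small for this, output anything.

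**Analysis of the Algorithm:** Put $\rho_j=\min(1,nm_j)$ and

$$S=\sum_j\kappa_jF_j\rho_j,\qquad W=\sum_j\kappa_j^2\rho_j^2,\qquad\Gamma=\frac{S^2}{W/n+S}.$$

**Theorem 2.1.** *If $\Gamma\to\infty$, the rough partition has $o(n)$ errors w.h.p. If $\Gamma\ge C\tau^{-2}\ln n$, then* REWEIGHT *succeeds w.h.p.*

Call two vectors $\alpha,\beta\in\mathbb R^n$ *admissible* if each sums to zero and their supports are disjoint. The procedure uses column $j$ only through the quantities

$$Y_j=w(d(x^j))\,\langle\alpha,x^j\rangle\langle\beta,x^j\rangle$$

for admissible pairs. These are unchanged if the column is complemented, so we assume $\bar p_j=m_j$ in the analysis. For the same reason, every zero-sum $\beta$ satisfies

$$|\langle\beta,x\rangle|\le\|\beta\|_\infty\,d(x).\tag{2.2}$$

Call feature $j$ *rare* if $nm_j\le\tau$, and define

$$\ell_j=\begin{cases}2(1-3\tau)\,nm_jF_j&\text{if $j$ is rare,}\\ \tau F_j\rho_j/2&\text{otherwise,}\end{cases}\qquad L=\sum_j\kappa_j\ell_j.$$

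Then $\ell_j\le2$ and $\tau S/2\le L\le2S$.

The weight of a column is computed from the column itself. The key lemma says that this causes no bias, however rare the allele is.

**Lemma 2.2** (Quartet Lemma). *There is a number $\Lambda_j\ge\ell_j/n$ such that $\mathbf EY_j=\frac14\Lambda_j\langle\alpha,z\rangle\langle\beta,z\rangle$ for all admissible $\alpha,\beta$.*

*Proof.* For $u\ne v$, the value $\mathbf E[w(d(x))x_ux_v]$ is a symmetric function of $z_u,z_v$. It can therefore be written as $a+b(z_u+z_v)+\frac14\Lambda_jz_uz_v$. Multiply by $\alpha_u\beta_v$ and sum. Admissibility removes the diagonal and the terms in $a$ and $b$, which proves the identity.

To evaluate $\Lambda_j$, take $\alpha=e_u-e_v$ and $\beta=e_{u'}-e_{v'}$, with distinct $u,u'\in V_1$ and $v,v'\in V_2$. Then $Y_j\ne0$ forces exactly two ones among these four bits. If $R$ counts the ones among the other $n-4$ bits, independence gives

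$$\Lambda_j=\Delta_j^2\ \mathbf E\,w\big(\min(2+R,\ n-2-R)\big).$$

Now $\mathbf ER\le2nm_j$, and $w(d)\ge\tau/d$ for $d\ge2$. Jensen's inequality and (1.2) give

$$n\Lambda_j\ge\frac{\tau n\Delta_j^2}{2+2nm_j}\ge\frac{\tau F_j\rho_j}2.$$

For a rare feature we use instead

$$n\Lambda_j\ge\tfrac n2\Delta_j^2\Pr[R=0]\ge2nm_j(1-m_j)F_j(1-2\tau)\ge\ell_j.\qquad\square$$

The next two lemmas control the noise. Their proofs are in Appendix A.

**Lemma 2.3.** *If $\alpha,\beta$ are admissible with entries in $[-2,2]$, then for $|t|\le c$,*

$$\ln\mathbf Ee^{t(Y_j-\mathbf EY_j)}\le Ct^2(\rho_j^2+nF_j\rho_j).$$

**Lemma 2.4.** *Let $\beta$ sum to zero, with $\|\beta\|_\infty\le1$, and let $u\ne v$ lie outside its support. Then for $x=x^j$,*

$$\mathbf E\left[\frac{\langle\beta,x\rangle^2}{d(x)^2}\,;\ x_u\ne x_v\right]\le C\left(\frac{\rho_j^2}n+F_j\rho_j\right).$$

### *2.1. Finding a rough partition*

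We prove the first assertion of Theorem 2.1. Since $S\ge\Gamma\to\infty$, also $L\to\infty$. By Chebyshev's inequality, w.h.p. the features in $J_1$ contribute $(\tau+o(1))L$ to $L$. Also, w.h.p. each of $V',V''$ contains at least $\omega n/3$ members of each population. Fix splits with these properties.

Let $z'=\Pi'z$ and $z''=\Pi''z$. On $V'$ and $V''$ respectively, their entries have the signs of $z$ and absolute values in $[2\omega/3,2]$. Lemma 2.2 gives

$$\mathbf EH=\frac{L_1}{4n}z'(z'')^T,\qquad L_1=n\sum_{j\in J_1}\kappa_j\Lambda_j\ge\frac{\tau^2S}4.$$

In particular, $\|\mathbf EH\|_{\infty\to1}\ge cnL_1$.

For fixed sign vectors, the pair $\Pi'\xi,\Pi''\xi'$ satisfies the hypothesis of Lemma 2.3. So the logarithm of the moment generating function of $\xi^T(H-\mathbf EH)\xi'$ is at most $Ct^2(W+nS)$ for $|t|\le c$. A Chernoff bound and a union bound over the $4^n$ pairs show that, with probability at least $1-e^{-n}$,

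$$\|H-\mathbf EH\|_{\infty\to1}\le Cn\big(\sqrt{W/n+S}+1\big)=o(nL_1).\tag{2.3}$$

The vectors found in Step 2 therefore satisfy $\langle\xi,z'\rangle\langle\xi',z''\rangle\ge cn^2$. Each factor is at most $2n$ in absolute value. Hence the two have the same sign, and each has absolute value at least $cn$. It follows that

$$(\mathbf EH)\xi'+(\mathbf EH)^T\xi=\frac{L_1}{4n}\big(\langle\xi',z''\rangle z'+\langle\xi,z'\rangle z''\big)$$

has sign pattern $\pm z$ and entries of absolute value at least $cL_1$. By (2.3), its $\ell_1$ distance from $H\xi'+H^T\xi$ is $o(nL_1)$. Thus only $o(n)$ signs differ. $\square$

### *2.2. Correctness of the final classification*

Condition on the splits and on a rough partition with $o(n)$ errors, oriented to agree with $z$. The columns in $J_2$ keep their original independent distributions.

Fix $u$. The pair (2.1) is admissible, and

$$z_u\langle\alpha,z\rangle=1-o(1),\qquad\langle\beta,z\rangle=(2-o(1))n,\qquad\|\beta\|_\infty\le C.$$

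Lemma 2.2 gives $z_u\mathbf E[\alpha^TG_2\beta]\ge(1-2\tau)L/2$. Since $|\langle\alpha,x\rangle|\le1$, (2.2) gives $|Y_j|\le C$. Bernstein's inequality now yields

$$\Pr[\hat z_u\ne z_u]\le\exp\left(-\frac{(1-4\tau)L^2}{8\mathcal V+CL}\right),\qquad\mathcal V=\sum_{j\in J_2}\kappa_j^2\,\mathbf EY_j^2.\tag{2.4}$$

The vector $\alpha$ is the average of $e_u-e_v$ over $v\in A_1\cup A_2$. So $\langle\alpha,x\rangle^2$ is at most the average of the indicators of $x_u\ne x_v$. By Lemma 2.4,

$$\mathbf EY_j^2\le C\Big(\frac{\rho_j^2}n+F_j\rho_j\Big),\qquad\mathbf E[Y_j^2;\,d(x^j)\ge3]\le C\tau^2\Big(\frac{\rho_j^2}n+F_j\rho_j\Big).\tag{2.5}$$

Thus $\mathcal V\le C(W/n+S)$, and (2.4) is at most $\exp(-c\tau^2\Gamma)$. A union bound over $u$ completes the proof of Theorem 2.1. $\square$

*Proof of Theorem 1.2(a).* Take $\tau=\omega/10$. The features with $F_j\ge F/2$ have total quality at least $KF/2$. By (1.2), each has $m_j\ge\max(\pi,F/4)$, and hence $\rho_j\ge\rho/4$. So $S\ge KF\rho/8$, while $W\le K$. Therefore

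$$\Gamma\ge cK\min(F\rho,\ nF^2\rho^2)\ge cK/\Psi.\tag{2.6}$$

For the last step, note that $\rho<1$ implies $nF<1$, in which case the second term of the minimum is the smaller. Now apply Theorem 2.1. $\square$

*Proof of Theorem 1.4.* Let $\rho_0=\min(1,nF)$ and take

$$\kappa_j=\frac{\rho_0}{\min\{1,\ n\max(m_j,F)\}}.$$

Then $\kappa_j\rho_j\le\rho_0$ for all $j$, and $\kappa_j\rho_j\ge\rho_0/4$ whenever $F_j\ge F/2$. Hence $S\ge KF\rho_0/8$ and $W\le K\rho_0^2$, which gives $\Gamma\ge cK\min(F,nF^2)$. Theorem 2.1 proves sufficiency. Necessity is the case $\pi=1/2$ of Theorem 1.2(b), where all pooled frequencies are known to be $1/2$. $\square$

### *2.3. Proof of Theorem 1.3(a)*

Here $\omega=1/2$ and all $\kappa_j=1$. Since $K^*=\Theta(\Psi\ln n)$, (2.6) shows that $\Gamma\to\infty$. So (2.4) applies for every fixed $\tau$. We need a more precise variance bound.

**Lemma 2.5.** *Let $f$ be the fraction of the $K$ features that are rare. On a balanced instance,*

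$$\mathcal V\le\frac Kn\big(4e^{-2}(1-f)+C\tau\big)+C\tau^{-2}L.$$

*Proof.* Fix $j$, and write $\mu=nm_j$ and $\hat p=m_j+|\Delta_j|/2\le2m_j$. The means of the $n$ bits sum to $\mu$. So a given pattern with two ones has probability at most $\hat p^2e^{-\mu(1-4/n)}$.

Such a pattern contributes to $Y_j$ only if it has a one in each of the supports of $\alpha$ and $\beta$. Since $\|\alpha\|_2^2=1+o(1)$ and $\|\beta\|_2^2\le(4+C\tau)n$,

$$\mathbf E[Y_j^2;\,|x|=2]\le\tfrac14\|\alpha\|_2^2\|\beta\|_2^2\,\hat p^2e^{-\mu(1-4/n)}\le(1+C\tau)\,n\hat p^2e^{-\mu(1-4/n)}.$$

By (1.2), $\hat p^2\le(1+\tau)m_j^2+2m_jF_j/\tau$. Also $\mu e^{-\mu/2}\le\rho_j$. Hence

$$\mathbf E[Y_j^2;\,|x|=2]\le\frac{1+C\tau}n\,\mu^2e^{-\mu(1-4/n)}+\frac C\tau F_j\rho_j.$$

The factor $\mu^2e^{-\mu(1-4/n)}$ is at most $4e^{-2}+o(1)$ for all $\mu$, and at most $\tau^2$ for a rare feature.

The event $|x|=n-2$ has probability at most $e^{-cn}$ by Hoeffding's inequality, because $\mu\le n/2$. It contributes at most $\tau/n$. Patterns with $d\ge3$ are covered by (2.5). Summing over $j$ and using $S\le2L/\tau$ proves the lemma. $\square$

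The error probability in (2.4) is thus at most $e^{-\Phi(L)}$, where

$$\Phi(t)=\frac{(1-4\tau)t^2}{32e^{-2}(K/n)(1-f+C\tau)+C\tau^{-2}t}.$$

This function is increasing. We claim that one of the following holds:

1. $L\ge4nKFm_*$.
2. $L\ge2(1-6\tau)nKFy$ for some $y$ with $\max(\pi,F)\le y\le3m_*$ and $f\ge F/y$.

If the features that are not rare have total quality at least $\tau KF$, then $L\ge\tau^3KF/2$. This gives case 1, since $nm_*\to0$.

Otherwise the $fK$ rare features have total quality at least $(1-\tau)KF$. Each has $m_j\ge\pi$, and $m_j\ge(1-\tau)F_j$ by (1.2). The Cauchy–Schwarz inequality gives

$$\sum_{j\text{ rare}}m_jF_j\ge(1-\tau)^3KFy,\qquad y=\max(\pi,F/f).$$

So $L\ge2(1-6\tau)nKFy$. This is case 2 if $y\le3m_*$, and implies case 1 otherwise. The claim follows.

In either case, evaluate $\Phi$ at the stated lower bound for $L$. That value is $O(nKFm_*)=o(K/n)$, so the last term of the denominator is absorbed into the term $C\tau K/n$. We obtain

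$$\Phi(L)\ge(1-C\tau)\,\frac{e^2n^3KF^2}8\cdot\begin{cases}4m_*^2&\text{in case 1,}\\[4pt] \Big(\dfrac{y-F}{y^3}+\dfrac{C\tau}{y^2}\Big)^{-1}&\text{in case 2.}\end{cases}$$

The function $(y-F)/y^3$ increases up to $y=3F/2$ and then decreases. Its maximum over $y\ge\pi$ is therefore attained at $m_*$. That maximum is at least $1/(3m_*^2)$, and $y\ge2m_*/3$ in case 2. In both cases it follows that

$$\Phi(L)\ge(1-C\tau)\,\frac{e^2n^3KF^2}8\cdot\frac{m_*^3}{m_*-F}=(1-C\tau)\frac K{K^*}\ln n.$$

Choose $\tau$ with $(1-C\tau)(1+\varepsilon)>1$, and take a union bound over $u$. $\square$

## 3. The masked instances

### *3.1. Description of the instances*

All partitions in this section are balanced. We choose the frequencies at random, independently for each feature and independently of $z$:

$$(p_1^j,p_2^j)=\begin{cases}(p+\delta,\ p-\delta)&\text{with probability }f/2,\\ (p-\delta,\ p+\delta)&\text{with probability }f/2,\\ (s,\ s)&\text{with probability }1-f.\end{cases}\tag{3.1}$$

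The first two kinds are *informative*, with quality $\delta^2/(p(1-p))$. The third kind are *masks*. Given $z$, the columns are independent with a common law $P_z$. A *swap* of $z$ exchanges one member of $V_1$ with one member of $V_2$.

**Lemma 3.1.** *Suppose that $nF\le1$. Take $f=1/2$, $p=\max(\pi,2F)$, $\delta^2=2Fp(1-p)$ and $s=\max(p,1/n)$. If $z'$ is a swap of $z$, then $\mathrm{KL}(P_{z'}\|P_z)\le CnF^2\rho^2$.*

**Lemma 3.2.** *Suppose that $nm_*\to0$ and $K\le(1-\varepsilon)K^*$. Take $f=F/m_*$, $p=\delta=m_*$ and $s=2/n$. For a uniformly random balanced $z$, every algorithm succeeds with probability $o(1)$.*

The proofs are in Sections 3.2 and 3.3. We first deduce the theorems.

*Proof of Theorem 1.2(b).* If $nF\le1$, use the instance of Lemma 3.1. It is well defined because $\delta\le p\le1/2$. With probability at least $1/2$, at least half of its features are informative, and then it belongs to $\mathcal P(F,\pi)$.

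If $nF>1$, give every feature the frequencies $\big((1+\sqrt F)/2,\ (1-\sqrt F)/2\big)$. This instance belongs to $\mathcal P(F,\pi)$, and a swap has divergence at most $8F/(1-F)$ per column.

In both cases the divergence of the full data under a swap is at most $\eta=CK/\Psi$. Conditioning on membership in $\mathcal P(F,\pi)$ at most doubles the expectation of a nonnegative variable. So it suffices to prove the bounds for the random instance.

Fix $z$, and match $V_1$ with $V_2$. Swapping one matched pair gives $N$ distinct partitions, each at divergence at most $\eta$ from $z$. By Fano's inequality, the average success probability over them is at most $(\eta+\ln2)/\ln N$. This proves the first assertion.

For the second, orient each of the $N$ pairs independently at random. If $u,v$ lie in different pairs, swapping the pair of $u$ reverses $z_uz_v$. Pinsker's inequality gives $|\mathbf E[z_uz_v\hat z_u\hat z_v]|\le\sqrt{\eta/2}$. Summing over $u$ and $v$,

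$$\mathbf E\,\langle\hat z,z\rangle^2/n^2\le2/n+\sqrt{\eta/2},$$

which tends to zero when $K=o(\Psi)$. $\square$

*Proof of Theorem 1.3(b).* If $K\le\Psi\sqrt{\ln n}$, apply Theorem 1.2(b). Otherwise use the instance of Lemma 3.2. We have $Kf\ge\Psi F/m_*\ge1/m_*\to\infty$ and $f\le2/3$. By the central limit theorem, at least $fK$ features are informative with probability $\frac12+o(1)$.

Each informative feature has quality at least $m_*$, and all minor allele frequencies are at least $m_*\ge\pi$. So on this event the instance belongs to $\mathcal P(F,\pi)$. Conditioning on it leaves the success probability $o(1)$. $\square$

### *3.2. Proof of Lemma 3.1*

Let $B_r$ denote the Bernoulli law with mean $r$. Write $P_z=\frac12I_z+\frac12M$, where $I_z$ is the law of an informative column and $M=B_s^{\otimes n}$. Let $u\in V_1$ and $v\in V_2$ be the swapped individuals, and let $y$ denote the other $n-2$ bits. Let $R_\pm$ be the product laws of $y$ with means $p\pm\delta z_i$. Checking the four values of $(x_u,x_v)$ gives

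$$I_z(x)-I_{z'}(x)=\delta\,(x_u-x_v)\,\big(R_+(y)-R_-(y)\big).$$

Put $a=(p-s)/\sqrt{s(1-s)}$ and $b=\delta/\sqrt{s(1-s)}$. Bound the divergence by $\chi^2$ and use $P_z\ge M/2$. This gives

$$\mathrm{KL}(P_{z'}\|P_z)\le b^2\sum_y\frac{(R_+(y)-R_-(y))^2}{B_s^{\otimes(n-2)}(y)}.$$

For a single bit,

$$\sum_x\frac{B_r(x)B_{r'}(x)}{B_s(x)}=1+\frac{(r-s)(r'-s)}{s(1-s)}.$$

Each population supplies $N-1$ bits of $y$. So the sum over $y$ equals $2(A^{N-1}-B^{N-1})$, where

$$A=\big(1+(a+b)^2\big)\big(1+(a-b)^2\big),\qquad B=(1+a^2-b^2)^2.$$

Now $A-B=4b^2$ and $1\le A\le e^{2(a^2+b^2)}$. Hence

$$\mathrm{KL}(P_{z'}\|P_z)\le4nb^4e^{n(a^2+b^2)}.$$

Either $a=0$, or $s=1/n$ and $a^2\le2/n$. Also $b^2\le4F\min(1,np)\le8F\rho$. Since $nF\le1$, the exponential is bounded, and the lemma follows. $\square$

### *3.3. Proof of Lemma 3.2*

Give the algorithm a Poisson number of columns with mean $K'=(1-\varepsilon/2)K^*$. This number is at least $K$ w.h.p., so it suffices to treat the new experiment. Identify a column with its set of ones. The numbers $Z_x$ of columns equal to $x\subseteq V$ are independent Poisson variables with means $K'P_z(x)$.

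**The likelihood.** Let $q=2m_*$, and let $1_z(x)$ indicate that $x$ lies inside one population. For $2\le|x|=d\le N$,

$$P_z(x)=M_d\big(1+g_d1_z(x)\big),\qquad M_d=(1-f)s^d(1-s)^{n-d},\qquad g_d=\frac{fq^d(1-q)^{N-d}}{2M_d}.$$

The probabilities of all other patterns do not depend on $z$. Up to a term independent of $z$, the log-likelihood is therefore

$$\mathcal L(z)=\sum_{2\le|x|\le N}Z_x\,h_{|x|}\,1_z(x),\qquad h_d=\ln(1+g_d).$$

Write $g=g_2$. Then $g_d=gr^{d-2}$, where $r=\frac{q(1-s)}{s(1-q)}\sim nm_*\to0$. Moreover,

$$M_2\sim\frac{4(1-f)}{e^2n^2},\qquad g\sim\frac{e^2f(nm_*)^2}{2(1-f)}\to0.$$

Substituting $f=F/m_*$ gives

$$I:=K'NM_2g^2\sim K'\,\frac{e^2n^3F^2m_*^3}{2(m_*-F)}=4(1-\varepsilon/2)\ln n.\tag{3.2}$$

Under the uniform prior, maximizing $\mathcal L$ maximizes the success probability. So it is enough to fix $z$ and show that w.h.p. some swap strictly increases $\mathcal L$.

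**Two misleading individuals.** Choose $U_t\subset V_t$ of size $\lfloor N/\ln n\rfloor$, and put $U=U_1\cup U_2$. For $u\in U$, consider the columns $\{u,i\}$ with $i\notin U$. Let $Z_u^+$ count those with $z_i=z_u$, and let $Z_u^-$ count the others. All these counts are independent. Their means are $\lambda(1+g)$ and $\lambda$, where $\lambda=K'(N-|U_1|)M_2$, so that $\lambda g^2\sim I$.

Fix $\theta>0$ with $(1+2\theta)^2(1-\varepsilon/2)<1$. Call $u$ *misleading* if

$$T_u:=h_2(Z_u^--Z_u^+)\ge\theta I.$$

Let $\mathbf Q$ be the law under which $Z_u^+,Z_u^-$ are independent Poisson variables with means $\lambda(1+(\frac12-\theta)g)$ and $\lambda(1+(\frac12+\theta)g)$. Under $\mathbf Q$, the variable $T_u$ has mean $(2\theta+o(1))I$ and variance $(2+o(1))I$. So $u$ is misleading with $\mathbf Q$-probability $1-o(1)$.

The divergence between Poisson laws with means $a$ and $b$ is asymptotic to $(a-b)^2/2b$ as $a/b\to1$. Hence the divergence of $\mathbf Q$ from the true law $\mathbf P$ is $(1+o(1))(\frac12+\theta)^2I$. Every event $E$ satisfies

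$$\mathrm{KL}(\mathbf Q\|\mathbf P)\ge\mathbf Q(E)\ln\frac1{\mathbf P(E)}-\ln2.$$

Together with (3.2), this gives

$$\Pr[u\text{ is misleading}]\ge n^{-(1+2\theta)^2(1-\varepsilon/2)-o(1)}.$$

By independence, w.h.p. both $U_1$ and $U_2$ contain a misleading individual. Let $u$ and $v$ be the first ones, and let $z'$ be the corresponding swap.

**The remaining columns.** We have

$$\mathcal L(z')-\mathcal L(z)=T_u+T_v+R_{uv},$$

where $R_{uv}$ collects the pairs inside $U$ and the patterns of size at least three. Their counts are independent of those used to select $u$ and $v$.

Among these patterns, let $t_d$ of size $d$ lie inside one population under $z$ but not under $z'$. By symmetry, equally many do the reverse. We have $t_2\le2N/\ln n$, and $t_d\le2N^{d-1}$ for $d\ge3$. Given $u$ and $v$,

$$\mathbf ER_{uv}=-K'\sum_dt_dM_dg_dh_d,\qquad\operatorname{Var}R_{uv}=K'\sum_dt_dM_d(2+g_d)h_d^2.$$

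Since $h_d\le g_d\le1$ and $Ns=1$, both are bounded in absolute value by

$$3K'\sum_dt_dM_dg_d^2\le6I\left(\frac1{\ln n}+\sum_{d\ge3}\Big(\frac{r^2}{1-s}\Big)^{d-2}\right)=o(I).$$

By Chebyshev's inequality, $R_{uv}>-\theta I$ w.h.p. Hence $\mathcal L(z')-\mathcal L(z)>\theta I>0$ w.h.p. $\square$

## Appendix A: Moment estimates for Reweight

Fix a feature $j$ with $\bar p_j=m_j$, and write $x=x^j$, $Y=Y_j$, $d=d(x)$ and $\mu=nm_j$. Every bit has mean at most $2m_j$. Both $|x|$ and $n-|x|$ have mean at least $2\omega\mu$. A zero-sum vector $\alpha$ satisfies $\langle\alpha,\mathbf Ex\rangle=\frac12\Delta_j\langle\alpha,z\rangle$.

### *A.1. Proof of Lemma 2.3*

Suppose first that $\mu\le1$. By (2.2), $|Y|\le4|x|$, and $Y=0$ when $|x|\le1$. Since $\Pr[|x|=k]\le(2\mu)^k/k!$,

$$\mathbf E[Y^2e^{|Y|}]\le\sum_{k\ge2}16k^2e^{4k}\frac{(2\mu)^k}{k!}\le C\mu^2=C\rho_j^2.$$

The claim follows from $e^{tY}\le1+tY+t^2Y^2e^{|Y|}$, which holds for $|t|\le1$.

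Now let $\mu>1$, so that $\rho_j=1$. Put $\bar d=\min(\mathbf E|x|,\ n-\mathbf E|x|)\in[2\omega\mu,2\mu]$ and

$$U=\frac{\langle\alpha,x\rangle}{\sqrt d},\qquad\bar U=\frac{\langle\alpha,\mathbf Ex\rangle}{\sqrt{\bar d}},$$

with $U=0$ if $d=0$. We have $|\langle\alpha,\mathbf Ex\rangle|\le n|\Delta_j|\le2\mu$, and (1.2) gives $\bar U^2\le CnF_j\le C\mu$.

Let $Q$ be the larger of $|\langle\alpha,x-\mathbf Ex\rangle|$ and $\big||x|-\mathbf E|x|\big|$. Then $|d-\bar d|\le Q$. Put $\Xi=\min(Q^2/\mu,Q)$. Bernstein's inequality gives $\Pr[\Xi>t]\le4e^{-ct}$. We distinguish two cases.

- If $Q\le\omega\mu$, then $d\ge\omega\mu$, and
$$|U-\bar U|\le Q/\sqrt d+2\mu\,|d^{-1/2}-\bar d^{-1/2}|\le CQ/\sqrt\mu.$$
- If $Q>\omega\mu$, then $\Xi\ge\omega Q$. Moreover $\bar U^2\le CQ$, and (2.2) gives $U^2\le4d\le CQ$.

In both cases $(U-\bar U)^2\le C\Xi$. So $U-\bar U$ has sub-Gaussian norm at most $C$. Define $U',\bar U'$ in the same way from $\beta$.

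We have $Y=\tau UU'$ when $d\ge3$, and $|Y-\tau UU'|\le8$ always. Thus $Y-\tau\bar U\bar U'$ is the sum of

$$\tau\bar U(U'-\bar U')+\tau\bar U'(U-\bar U)\qquad\text{and}\qquad\tau(U-\bar U)(U'-\bar U')+(Y-\tau UU').$$

The first has sub-Gaussian norm at most $C\sqrt{nF_j}$. The second has sub-exponential norm at most $C$. After centering, their moment generating functions are at most $e^{Ct^2nF_j}$ and, for $|t|\le c$, at most $e^{Ct^2}$ (Vershynin (2018), Sections 2.5–2.7). The Cauchy–Schwarz inequality combines the two bounds. $\square$

### *A.2. Proof of Lemma 2.4*

The event $x_u\ne x_v$ has probability at most $4\mu/n$, and is independent of the other bits. By (1.2),

$$\mathbf E\langle\beta,x\rangle^2\le2\mu+n^2\Delta_j^2/4\le\mu(2+nF_j).$$

If $\mu\le1$, use $d\ge1$ on the event. This gives the bound $4\mu^2(2/n+F_j)$, which suffices.

If $\mu>1$, let $d'\le d$ be the minor count among the other $n-2$ bits. Their numbers of ones and of zeros both have mean at least $\omega\mu$. By Chernoff's bound, $\Pr[d'<\omega\mu/2]\le2e^{-\omega\mu/8}$. On that event, use $\langle\beta,x\rangle^2/d^2\le1$ from (2.2). The expectation is therefore at most

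$$\frac{4\mu}n\left(\frac{4\mu(2+nF_j)}{\omega^2\mu^2}+2e^{-\omega\mu/8}\right)\le C\Big(\frac1n+F_j\Big).\qquad\square$$
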